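# A size–gap trade-off for reformulations of lot-sizing in remanufacturing with separate setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended reformulations and flow cover inequalities are standard tools for bounding the cost of remanufacturing plans. We ask how far such bounds can be improved. We take equal, time-invariant setup costs and zero production costs. A linear reformulation may depend on all the data, except that it knows each holding cost only within a factor of two. We first construct instances on which every reformulation with $S$ inequalities leaves a relative gap of $\Omega(1/(\log S\log\log S))$. This holds even if all valid inequalities of the flow set of Syed Ali et al. (2018) are added free of charge. We then show that gap $\varepsilon$ is attainable with $n^8(\varepsilon^{-1}\log U)^{O(1/\varepsilon)}$ inequalities, where $n$ is the number of periods and $U$ bounds the total of the integer demands and returns. Hence, when $\log U\le\log^2 n$, the best worst-case gap of polynomial-size reformulations is $(\log n)^{-1+o(1)}$. No complexity assumption is used. The results are asymptotic, and the upper bound concerns size rather than construction time.

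## 1. Introduction

A firm that remanufactures can meet demand with restored products as well as new ones. When the two processes run on different lines, each has its own setup, and the planner must choose both the timing and the source of every lot. The basic model of this decision is the economic lot-sizing problem with remanufacturing and separate setups (ELSRs).

Syed Ali et al. (2018) study two ways of bounding its optimal cost. They show that the facility location (FL) and shortest path reformulations give the same linear programming bound. They also give conditions under which flow covers define facets of an aggregate set $X^s$. Both approaches leave gaps in their experiments. In this paper, we investigate how much gap must remain under any linear reformulation of a given size.

### 1.1. Literature review

The model goes back to Teunter et al. (2006), and its main reformulations to Retel Helmrich et al. (2014) and Cunha and Melo (2016). Retel Helmrich et al. prove NP-hardness by making each period choose between the two sources, a device that we also use. Arulselvan et al. (2022) exclude a fully polynomial approximation scheme unless P = NP. Neither result limits the size of a reformulation unconditionally.

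Van Vyve and Wolsey (2006) study the trade-off between size and strength in lot-sizing reformulations. Lower bounds on size originate with Yannakakis (1991), and were extended to approximations by Braun et al. (2015). For exact formulations of $N$-item knapsack polytopes, Pokutta and Van Vyve (2013) obtain the bound $2^{\Omega(\sqrt N)}$, and Göös et al. (2018) obtain $2^{\Omega(N/\log N)}$.

We need a version of the parity construction of Göös et al. that tolerates a constant additive error. We prove one using ideas of Razborov (1992), Rothvoss (2017) and Göös and Pitassi (2018). A recent preprint (arXiv:2612.35578) reports exponential bounds for exact and approximate linear and semidefinite formulations. We do not use it, and we claim no priority for our auxiliary lemmas.

### 1.2. Contributions and outline of the paper

For equal, time-invariant setup costs, zero production costs and holding costs known within a factor of two, our contributions are as follows:

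- (i) Gap $\varepsilon$ can require $2^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ inequalities.
- (ii) This exponent is correct up to logarithmic factors when $\log U$ is polynomial in $1/\varepsilon$, apart from a fixed polynomial factor in $n$.
- (iii) The lower bound survives the addition of every valid inequality of $X^s$.

Section 2 defines the problem. Section 3 states the two size bounds, and Section 4 treats flow covers. Section 5 concludes, and the Appendix contains the proofs.

## 2. Problem definition and formulation

Period $t=1,\dots,n$ has integer demand $d_t\ge0$ and integer returns $r_t\ge0$, with cumulative values $D_t$ and $R_t$. Put $U=2+D_n+R_n$. Logarithms are to base 2.

The remanufactured and manufactured lots are $x^r_t$ and $x^m_t$. Their cumulative values are $X_t$ and $M_t$, and $P_t=X_t+M_t$. With $m^m_t=D_n-D_{t-1}$ and $m^r_t=\min\{R_t,m^m_t\}$, the problem is

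$$Z=\min\sum_{t=1}^n\left(K^r_ty^r_t+K^m_ty^m_t+p^r_tx^r_t+p^m_tx^m_t+h^r_tI^r_t+h^s_tI^s_t\right)\tag{1}$$

subject to

$$I^r_t=R_t-X_t\ge0,\qquad I^s_t=P_t-D_t\ge0,\qquad I^s_n=0,\tag{2}$$

$$0\le x^r_t\le m^r_ty^r_t,\qquad 0\le x^m_t\le m^m_ty^m_t,\tag{3}$$

$$y^r_t,\ y^m_t\in\{0,1\}.\tag{4}$$

As in FL, no serviceable stock remains at the end. Feasible solutions are called *plans*. For fixed setups this is a network flow problem, so some optimal plan is integral.

A *standard instance* has $K^r_t=K^m_t=K>0$ and $p^r_t=p^m_t=0$, as in the first experiment of Syed Ali et al. (2018). It also has a nominal vector $\hat h\ge0$ of holding costs. The true vector $h$ may lie anywhere in the box $\hat h\le h\le2\hat h$.

**Definition 1.** A *reformulation* of a standard instance is a polyhedron $Q$, possibly with additional variables, whose projection contains all plans. Its *size* is its number of inequalities. Let $Z_Q(h)$ be the minimum of (1) over $Q$. The *gap* of $Q$ is the least $\varepsilon\ge0$ such that $Z_Q(h)\ge(1-\varepsilon)Z(h)$ throughout the box.

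Thus $Q$ may depend in any way on $d$, $r$, $K$ and $\hat h$. Cost-independent reformulations, such as FL, are a special case. Some uncertainty about the costs is necessary, since otherwise the single inequality "cost $\ge Z$" would have no gap.

## 3. Extended reformulations for ELSRs

We begin with the construction behind the lower bound. It encodes an equation $\sum_{i=1}^Ng_i\chi_i=B$ in binary variables, where the $g_i$ are positive integers. Let $K=2$ and $Z_0=2(3N+4)+N$. Table 1 gives the data, where $L$ and $L_0$ are large integers.

**Table 1.** The hard instance. The three item rows are repeated for $i=1,\dots,N$. Every period has $\hat h^s_t=Z_0+1$.

| Period | $d_t$ | $r_t$ | $\hat h^r_t$ |
|---|---|---|---|
| opening, first | $L_0$ | $L_0$ | $Z_0+1$ |
| opening, second | $2L_0$ | $L_0$ | $Z_0+1$ |
| item $i$, first | $L$ | $L$ | $1/L$ |
| item $i$, middle | $2L+g_i$ | $L+g_i$ | $1/L$ |
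| item $i$, last | $L$ | $0$ | $1/L$ |
| closing | $B+1$ | $1$ | $Z_0+1$ |

Each item can be handled by manufacturing only in its middle period ($\chi_i=1$), or only in its other two periods ($\chi_i=0$). The two choices have almost the same nominal cost, but they hold returns in different periods. Doubling one holding cost therefore penalizes one choice. The closing period enforces the equation, unless an extra setup is paid.

**Proposition 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $S\ge4$ and $\lambda=\log S\,\log\log S$. There is a standard instance with $n\le c_1\lambda$ and $\log U\le c_1\lambda$ on which every reformulation of size at most $S$ has gap at least $c_2/\lambda$.*

In words, the size must grow almost exponentially in the reciprocal of the gap. The proof varies only the holding costs of returns, and keeps $h^r_t\le h^s_t$ throughout. The next result shows that the rate is nearly correct.

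**Proposition 2.** *For $0<\varepsilon\le1/2$, every standard instance has a reformulation with gap at most $\varepsilon$ and size at most $n^8(\varepsilon^{-1}\log U)^{O(1/\varepsilon)}$.*

The exponent of $n$ does not depend on $\varepsilon$. We can therefore let the gap tend to zero while keeping the size polynomial.

**Corollary 1.** *Fix $a\ge9$. Consider standard instances with $n$ periods and $\log U\le\log^2n$. Let $\varepsilon_a(n)$ be the worst case, over these instances, of the best gap of a reformulation of size at most $n^a$. As $n\to\infty$,*

$$\Omega\!\left(\frac1{\log n\,\log\log n}\right)\le\varepsilon_a(n)\le O\!\left(\frac{\log\log n}{\log n}\right).$$

The hard instances here have $U=n^{O(\log\log n)}$. Their data cannot be polynomially bounded by a fixed power of $n$ for every $a$, because dynamic programming over integer stocks gives an exact network formulation of size polynomial in $n$ and $U$.

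## 4. Polyhedral analysis for ELSRs

Cutting plane methods can draw on exponentially many inequalities, so a size bound does not automatically cover them. The flow covers of Syed Ali et al. (2018), which derive from Padberg et al. (1985), are valid for

$$X^s=\{(x,y):\ (3),\ (4),\ X_n\le R_n,\ P_n\ge D_n\}.$$

The best possible outcome of further analysis of this set is a complete description of its convex hull.

**Proposition 3.** *Proposition 1 remains true if the constraint $(x,y)\in\operatorname{conv}(X^s)$ is added to the reformulation and is not counted in its size.*

For FL there is also a simple limit that holds for every horizon.

**Proposition 4.** *Let all costs in (1) be arbitrary and nonnegative. Suppose that a relaxation implies (3), $0\le y\le1$, $X_n\le R_n$ and $P_n\ge D_n$. Suppose also that, like FL, it remains satisfied when setup variables are increased within $[0,1]$. Then adding $\operatorname{conv}(X^s)$ raises its bound by at most $\max_tK^r_t+\max_tK^m_t$.*

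In words, all these inequalities together are worth at most one setup of each type. This is consistent with the finding of Syed Ali et al. that the advantage of flow covers fades as the horizon grows.

## 5. Conclusions and future research

For standard instances with $\log U\le\log^2n$, we determined the best worst-case gap of polynomial-size reformulations within a factor $O((\log\log n)^2)$. A complete description of $\operatorname{conv}(X^s)$ would not improve this rate.

The constants in the lower bound are very large, so it makes no numerical prediction for horizons of practical length. Three questions remain open here:

- Can the $\log\log n$ factors be removed?
- Does Proposition 2 hold without nominal costs, or for unequal setup costs?
- Can its reformulation be constructed in time polynomial in its size?

## Appendix A. Proofs

### A.1. A lemma on product events

The following is a variant of the argument of Razborov (1992).

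Let $V$ be a finite set, and let $\Sigma$ be a set of $q$ symbols, one of which is $\emptyset$. Draw *random blocks* $(a_v,b_v)$ independently for $v\in V$ by tossing a fair coin. On heads, $a_v$ is uniform on $\Sigma$ and $b_v=\emptyset$. On tails, the roles are reversed.

Fix $\mathcal A,\mathcal B\subseteq\Sigma^V$, and put $p=\Pr[a\in\mathcal A,\ b\in\mathcal B]$. Choose $c\in V$ uniformly and independently. Given $c$ and the coins at all $v\ne c$, let $u(\alpha)$ be the probability of $a\in\mathcal A$ when $a_c$ is set to $\alpha$. Define $w(\beta)$ in the same way for $\mathcal B$.

**Lemma 1.** *With $\gamma=1/(90q^3)$, we have $\mathbb E[\min u\cdot\min w]\ge p/4-2qe^{-\gamma|V|}$.*

*Proof.* Let $\bar u$ and $\bar w$ be the averages of $u$ and $w$ over $\Sigma$. Then

$$p=\tfrac12\,\mathbb E[\bar u\,w(\emptyset)+u(\emptyset)\,\bar w].\tag{5}$$

Call $u$ *uneven* if $|u(\alpha)-\bar u|>\bar u/3$ for some $\alpha$, and *even* otherwise. Use the same terms for $w$.

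Fix all coins. At every $c$ showing heads, $\bar u$ and $w(\emptyset)$ are the conditional probabilities of $\mathcal A$ and $\mathcal B$. Suppose that the first is at least $e^{-\gamma|V|}$, and condition on $a\in\mathcal A$. By subadditivity of entropy, the relative entropies of these $a_c$ with respect to the uniform law sum to at most $\gamma|V|$ nats. By Pinsker's inequality, each $c$ with uneven $u$ contributes at least $2/(9q^2)$. So there are at most $|V|/(20q)$ such $c$. Consequently

$$\tfrac12\,\mathbb E[\bar u\,w(\emptyset);\ u\text{ uneven}]\le\kappa:=p/(20q)+e^{-\gamma|V|}.$$

The symmetric bound holds for $u(\emptyset)\bar w$ when $w$ is uneven.

If $u$ is even, then $\bar u\,w(\emptyset)\le\frac32q\,u(\emptyset)\bar w$, and symmetrically. Hence outcomes with an uneven function contribute at most $(2+3q)\kappa\le5q\kappa$ to (5). If both functions are even, each product in (5) is at most $3\min u\min w$. Thus

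$$p\le3\,\mathbb E[\min u\min w]+p/4+5qe^{-\gamma|V|}.\qquad\square$$

### A.2. A parity matrix

Let $V=\mathbb F_2^\ell$, with unit vectors $e_1,\dots,e_\ell$, and let $J=\{1,\dots,101\}$. We form a connected graph with one *wing* for each $i\in J$.

Wing $i$ has vertices $(i,l,v)$ for $0\le l\le\ell$ and $v\in V$. Vertex $(i,l-1,v)$ is joined to $(i,l,v)$ and $(i,l,v+e_l)$. For each $v$, the vertices $(i,0,v)$ of all wings are identified to form *hub* $v$. The graph has $W=(1+101\ell)2^\ell$ vertices and maximum degree 202.

Two labelings $\xi,\zeta$ give each edge $e$ pairs $(\xi'_e,\xi''_e)$ and $(\zeta'_e,\zeta''_e)$ in $\mathbb F_2^2$. Put $z_e=\xi'_e+\zeta'_e+\xi''_e\zeta''_e$. The values $z_e$ at a vertex should sum to 1 at hub 0, and to 0 elsewhere. Let $f(\xi,\zeta)$ count the *violated* vertices, where this fails.

Summing over all vertices shows that $f$ is odd. By connectivity, every set of odd size occurs as the violated set.

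From now on, $q=2^{98}$, $\gamma=1/(90q^3)$ and $\eta=4^{-101}/20$.

**Lemma 2.** *Suppose that $f-1\le F\le f-1+\eta$ entrywise. Every expression of $F$ as a sum of nonnegative rank-one matrices has at least $e^{\gamma|V|}/(8qW)$ terms.*

*Proof.* **Step 1: test distributions.** We use a property of this edge function exploited by Göös and Pitassi (2018). For fixed bits $\sigma,\tau$, the *move*

$$\xi_e\mapsto\xi_e+\sigma(\zeta''_e,1),\qquad\zeta_e\mapsto\zeta_e+\tau(\xi''_e,1),$$

with both parts performed simultaneously, is a bijection that adds $\sigma\tau$ to $z_e$.

Choose $c$ and $s_i$, $i\in J$, independently and uniformly in $V$. Let $\pi_{i,v}$ be the path from hub $v$ to $(i,\ell,v+s_i)$ that rises one level at each step. These paths are pairwise edge-disjoint. Choose a base pair $(\xi,\zeta)$ uniformly among those whose only violated vertex is hub $c$.

Draw random blocks whose symbols are the subsets of $J$, and overwrite $(a_c,b_c)$ by a given pair $(\alpha,\beta)$. On every edge of $\pi_{i,v}$, perform the move with $\sigma=\mathbf 1[i\in a_v]$ and $\tau=\mathbf 1[i\in b_v]$. Call the result $(\xi^a,\zeta^b)$, and write $\mathbb E_{\alpha,\beta}$ for expectation under its law.

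The violated vertices are now $(i,\ell,c+s_i)$ for $i\in\alpha\cap\beta$, together with hub $c$ if $|\alpha\cap\beta|$ is even. The pair is uniform given this set, so its law depends only on $\alpha\cap\beta$.

Let $H$ range over the 166650 triples in $J$, and define

$$\Phi(F)=\frac14\operatorname{avg}_H\mathbb E_{H,H}F-\frac{303}{166650}\,\mathbb E_{J,J}F-\sum_{|\alpha\cap\beta|\le1}\mathbb E_{\alpha,\beta}F.$$

In the three terms, $f$ equals 3, 101 and 1 respectively. Hence

$$\Phi(F)\ge\tfrac12-\tfrac15-\tfrac1{20}=\tfrac14.\tag{6}$$

**Step 2: one triple.** Let $G$ be the indicator of a rectangle $\mathcal A\times\mathcal B$ of labelings. Condition on $c$, the $s_i$, the base pair and the coins at $v\ne c$. Let $u(\alpha)$ and $w(\beta)$ be the conditional probabilities of $\xi^a\in\mathcal A$ and $\zeta^b\in\mathcal B$. These events are conditionally independent, so $\mathbb E_{\alpha,\beta}G=\mathbb E[u(\alpha)w(\beta)]$.

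Put $u_H=\min_{\alpha\supseteq H}u(\alpha)$ and $w_H=\min_{\beta\supseteq H}w(\beta)$. We claim that

$$\mathbb E[u_Hw_H]\ge\tfrac14\,\mathbb E_{H,H}G-2qe^{-\gamma|V|}.\tag{7}$$

Condition further on $a_v\cap H$ and $b_v\cap H$ for all $v\ne c$. These two families are independent given the coins. A minimum of averages is at least the average of the minima, so it suffices to prove (7) with this finer conditioning.

Perform only the moves in the wings of $H$, using both bits equal to 1 on the paths from $c$. The resulting pair is uniform with violated set $\{(i,\ell,c+s_i):i\in H\}$. These endpoints are uniform and independent of $c$. Let $\theta$ consist of this pair and the $s_i$ with $i\notin H$. Then $\theta$ is independent of $c$, the coins and the originally drawn blocks.

Given $\theta$, membership in $\mathcal A$ depends only on $(a_v\setminus H)_{v\in V}$. Likewise, membership in $\mathcal B$ depends only on $(b_v\setminus H)_{v\in V}$. So Lemma 1 applies, with the $q$ subsets of $J\setminus H$ as symbols. When the block at $c$ is random outside $H$, we still have $\alpha\cap\beta=H$. The probability $p$ of Lemma 1 therefore averages to $\mathbb E_{H,H}G$ over $\theta$. This proves (7).

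**Step 3: all triples.** This step follows the counting idea of Rothvoss (2017). Put $T=\sum_{|\alpha\cap\beta|\le1}u(\alpha)w(\beta)$. If $|H\cap H'|\le1$, then

$$(u_Hw_H)(u_{H'}w_{H'})=(u_Hw_{H'})(u_{H'}w_H)\le T^2.$$

Thus any two triples with $u_Hw_H>T$ share two elements, and there are at most 303 such triples. Also, $u_Hw_H\le u(J)w(J)$ for every $H$. Hence

$$\operatorname{avg}_Hu_Hw_H\le T+\tfrac{303}{166650}\,u(J)w(J).$$

Taking expectations and using (7) gives $\Phi(G)\le2qe^{-\gamma|V|}$.

Every nonnegative rank-one term of $F$ has entries at most $W$. Thresholding its two scaled factors at independent uniform levels expresses it as $W$ times an average of rectangle indicators. So $\Phi$ is at most $2qWe^{-\gamma|V|}$ on each term. Comparing with (6) completes the proof. $\square$

### A.3. Proof of Propositions 1 and 3

**The instance.** Create one *item* for every vertex of the graph and every $\mathbb F_2^2$-labeling of its incident edges. There are $N=\Theta(\ell2^\ell)$ items. A labeling $\xi$ selects one item at each vertex, giving a vector $\chi(\xi)\in\{0,1\}^N$. These vectors are exactly the binary solutions of the following equations:

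- At each vertex, the item variables sum to 1.
- For each edge and each label, the items at its first endpoint that give it this label, together with those at its second endpoint that do not, sum to 1.

Each of these $O(N)$ equations contains at most $2\cdot4^{202}$ items. We use them as digits in base $4^{203}$, so that no carries occur. This gives one equivalent equation $\sum_ig_i\chi_i=B$, with numbers of $O(N)$ bits.

Use Table 1 with $L=12N(1+\sum_ig_i)/\eta$. Then $n=3N+3$. Let $L_0$ be $n$ times the total demand after the opening. We have $\log U=O(N)$.

For a labeling $\zeta$, call an item *bad* if its labels and $\zeta$ violate its vertex. Obtain $h^\zeta$ from $\hat h$ by doubling $h^r$ in the middle period of every bad item.

**Plans from labelings.** Given $\xi$, produce each period's demand in that period. Use all returns in the opening, handle the items according to $\chi(\xi)$, and remanufacture in the closing period.

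With $e=\sum_{i'<i}g_{i'}\chi_{i'}$, the return stocks of item $i$ are

$$(e+L,\ e,\ e)\ \text{ if }\chi_i=0,\qquad(e,\ e+L+g_i,\ e+g_i)\ \text{ if }\chi_i=1.$$

The final stock is zero. The plan has $3N+4$ setups, so its cost under $h^\zeta$ satisfies

$$Z_0+f(\xi,\zeta)\le\operatorname{cost}(\xi,\zeta)\le Z_0+f(\xi,\zeta)+\eta/2.\tag{8}$$

**The optimum.** We claim that $Z(h^\zeta)\ge Z_0+1$. Take an integral optimal plan. We may assume that all stocks charged $Z_0+1$ per unit vanish. Then each period produces its own demand, and the opening uses three setups. Let $j$ later periods have two positive lots.

Suppose that the middle period of an item has only one lot. If that lot is remanufactured, at least $L$ returns are held just before it. If it is manufactured, at least $L$ are held just after it. The item thus has holding cost at least 1, and at least 2 if it is bad and its middle lot is manufactured.

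The total cost is therefore at least $2(3N+4+j)+N-j=Z_0+j$. This settles the case $j\ge1$.

If $j=0$, the closing lot is remanufactured, because its return must be used. The amount manufactured after the opening is $2LN+B$. Let $\chi_i$ indicate that the middle lot of item $i$ is manufactured. Reducing modulo $L$ gives $\sum_ig_i\chi_i=B$, so $\chi=\chi(\xi)$ for some $\xi$. The cost is then at least $Z_0+f(\xi,\zeta)\ge Z_0+1$.

**The flow covers.** Let $Q$ be a reformulation of size at most $S$. Form $Q'$ by adding:

- the inequalities (3) and $y\le1$;
- the equations $X_n=R_n$ and $P_n=D_n$;
- equations fixing the opening lots and setups at their common values in the plans above.

Then $Q'$ has size at most $S+6n$, and it contains an extension of each of those plans.

Every point of $Q'$ satisfies $(x,y)\in\operatorname{conv}(X^s)$. To see this, for each process and each $t\ge3$, set up with probability $y_t$ and then produce $x_t/y_t$. Let period 2 absorb the change in each process's total. Each change is at most $L_0$ in absolute value, so both lots of period 2 stay in $[0,2L_0]$ and satisfy (3). All outcomes lie in $X^s$, and their mean is the given point.

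**The size.** Suppose that $Q$, with $\operatorname{conv}(X^s)$ added, has gap at most $\varepsilon=\eta/(2(Z_0+1))$. Then the cost under each $h^\zeta$ is at least $(1-\varepsilon)(Z_0+1)$ on $Q'$. By Farkas' lemma, the difference is a nonnegative combination of the slacks of $Q'$ and the constant 1.

As in Yannakakis (1991), we evaluate this identity at the plans above. It expresses

$$F(\xi,\zeta)=\operatorname{cost}(\xi,\zeta)-(1-\varepsilon)(Z_0+1)$$

as a sum of at most $S+6n+1$ nonnegative rank-one matrices. By (8), Lemma 2 applies, and so

$$S+6n+1\ge e^{\gamma2^\ell}/(8qW).$$

Choose the least $\ell$ with $2^\ell\ge c_3\log S$, where $c_3$ is a sufficiently large constant. The last inequality then fails. Since $N$ and $Z_0$ are $O(\log S\log\log S)$, both propositions follow. $\square$

### A.4. Proof of Proposition 2

We obtain gap $2\varepsilon$, which suffices after rescaling. Put $k=2+\lceil4/\varepsilon\rceil$. We count a setup only for a positive lot.

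**Step 1: a small set of states.** Let $\Gamma$ consist of all numbers $D_t$ and $D_t+\lfloor(1+\varepsilon)^i\rfloor$, for $0\le t\le n$ and $i\ge0$, that do not exceed $D_n$. Write $P^+$ for $P$ rounded up to $\Gamma$. For integers $D_t\le P\le D_n$,

$$P^+-D_t\le(1+\varepsilon)(P-D_t).\tag{9}$$

Call a state $(t,X,M)$ *listed* if $M=D_i-R_j$ for some $0\le i,j\le n$, and either $X=R_t$ or $X+M\in\Gamma$. There are $O(n^4\varepsilon^{-1}\log U)$ listed states, including the initial one.

A *segment* is an integral partial plan with at most $k+3$ setups. It runs from a listed state either to another listed state or to the end of the horizon.

**Step 2: cutting a plan into segments.** Fix $h$ and an integral optimal plan. Suppose that its state at time $s$ is listed. Let $\tau$ be the first period such that $(s,\tau]$ contains at least $k$ setups. If there is no such $\tau<n$, the rest of the plan is a segment.

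Otherwise, let $a(t)$ be the last setup period in $(s,t]$, or $s$ if there is none. Put

$$\mu=\max\Big\{M_s,\ \max_{s<t\le\tau}(D_t-R_{a(t)})\Big\}.$$

Since $X_t\le R_{a(t)}$, we have $\mu\le M_\tau$. We make three changes.

1. For $s<t\le\tau$ with $M_t>\mu$, replace $(X_t,M_t)$ by $(\min\{P_t-\mu,R_{a(t)}\},\,\mu)$. The new total lies in $[D_t,P_t]$, and $X_t$ does not decrease. Lots still occur only in the old setup periods, and only the first changed period can gain a setup.

2. Let $P'_\tau$ be the resulting total at $\tau$. Raise $X_\tau$ to $X^*=\min\{R_\tau,(P'_\tau)^+-\mu\}$. This adds at most one setup and makes the state at $\tau$ listed.

3. For $t>\tau$, replace $(X_t,M_t)$ by
$$\big(\max\{X_t,X^*\},\ \max\{\mu,\min\{M_t,P_t-X^*\}\}\big).$$
Both coordinates are nondecreasing in $t$, and their sum is $\max\{P_t,X^*+\mu\}$. While $X_t\le X^*$, only manufacturing occurs, in old setup periods or at $\tau+1$. From the first period with $X_t>X^*$, the states are unchanged. So at most two setups are added.

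The result is a feasible plan, and its part on $(s,\tau]$ is a segment. We repeat from $\tau$.

Each round adds at most four setups, and reduces the number of setups still to be processed by at least $k-2$. The number of setups therefore grows by a factor of at most $1+\varepsilon$ in total. Throughout, $X_t$ is at least its original value, and $P_t$ is at most its original value rounded up to $\Gamma$. All setups cost $K$, so by (9) the final plan costs at most $(1+\varepsilon)Z(h)$.

**Step 3: few representatives.** Fix the two ends of a segment, treating the end of the horizon as a single end. Let $\pi^0$ have the least nominal cost $C$ among such segments. If $C=0$, it costs nothing throughout the box and suffices alone.

Otherwise, call a segment *cheap* if its nominal cost is at most $2C$. Every other segment costs more than $\pi^0$ throughout the box.

We first bound the total sensitivity of the periods, a notion from Langberg and Schulman (2010). With maxima taken over cheap segments, put

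$$\omega_t=\hat h^s_t\max I^s_t+\hat h^r_t\max I^r_t.$$

We claim that $\sum_t\omega_t=O(kC\log U)$.

The setups of a segment divide its periods into at most $k+4$ *stretches*, on which $X$ and $M$ are constant. On a stretch $[a,b]$ of $\pi^0$,

$$\max I^s_t\le(D_b-D_t)+o_t,\qquad o_t=\max\{0,\ \max P_t-D_b\}.$$

The first term is at most the stock of $\pi^0$.

If $t_i$ is the first period of the stretch with $o_t\ge2^i$, then some cheap segment holds at least $2^i$ serviceables throughout $[t_i,b]$. Thus $2^i\sum_{t=t_i}^b\hat h^s_t\le2C$. Since $o_t$ is an integer, it is at most the sum of the powers $2^i\le o_t$ with $i\ge0$. Hence

$$\sum_{t=a}^b\hat h^s_to_t\le2C(1+\log U).$$

For returns, use $I^r_t\le(R_t-R_a)+\max\{0,R_a-X_t\}$ and the same argument with time reversed. Summing over the stretches proves the claim.

Put $\delta=\varepsilon/(6(k+4))$. Greedily mark $O(k\delta^{-1}\log U)$ periods, including the first and last, so that the periods strictly between consecutive marks have total weight $\omega$ at most $\delta C$. The *core* of a stretch runs from its first mark to its last, and is empty if it has no mark.

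The *signature* of a cheap segment records:

- its number of setups;
- its nonempty cores;
- its two nominal holding costs on each core, rounded down to multiples of $\delta C$.

There are $(\varepsilon^{-1}\log U)^{O(k)}$ signatures. Keep $\pi^0$ and one segment for each signature that occurs.

Consider two segments with the same signature. On each core, their stocks of each type differ by a constant. Their $\hat h$-weighted $\ell_1$ distance on that core is therefore at most $2\delta C$. The other periods lie in at most $k+3$ intervals between consecutive marks, each contributing at most $\delta C$. So their costs differ by at most $6(k+4)\delta C=\varepsilon C$ throughout the box.

**Step 4: the reformulation.** Form an acyclic network whose nodes are the listed states and a sink, and whose arcs are the retained segments. It has at most $n^8(\varepsilon^{-1}\log U)^{O(1/\varepsilon)}$ arcs. Each path from the initial state to the sink is a plan. By Steps 2 and 3, for every $h$ in the box, some path costs at most $\rho Z(h)$, where $\rho=(1+\varepsilon)^2$.

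For a unit flow, let $\bar y$ be its average number of setups and $\bar I$ its average stock vector. Let $Q$ consist of the original variables, a unit flow and variables $\nu_i$, subject to

$$K\Big(\rho\sum_t(y^r_t+y^m_t)-\bar y\Big)+\sum_i\nu_i\ge0,$$

$$\nu_i\le\hat h_i(\rho I_i-\bar I_i),\qquad\nu_i\le2\hat h_i(\rho I_i-\bar I_i).$$

Here $i$ ranges over the $2n$ stocks. These constraints say that, throughout the box, the flow costs at most $\rho$ times as much as the point.

Fix any plan. For each $h$, some flow meets this bound. By the minimax theorem, one flow meets it for all $h$ in the box. So $Q$ is a reformulation. Every flow costs at least $Z(h)$, and hence

$$Z_Q(h)\ge Z(h)/\rho\ge(1-2\varepsilon)Z(h).\qquad\square$$

### A.5. Proof of Corollary 1

Apply Proposition 1 with $S=n^a$. For large $n$, the instance has at most $n$ periods and $\log U\le\log^2n$. Put empty periods in front to reach length $n$. The proof in A.3 is unchanged once their variables are fixed to zero in $Q'$.

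For the upper bound, apply Proposition 2 with $\varepsilon=c_4\log\log n/\log n$. If the constant $c_4$ is large enough, the size is at most $n^9$. $\square$

### A.6. Proof of Proposition 4

Take a point of the relaxation, and consider one process. Its lot vector $x$ lies in the polytope

$$\Big\{x':\ 0\le x'_t\le m_t,\ \sum_tx'_t=\sum_tx_t\Big\}.$$

Each vertex has at most one coordinate strictly between its bounds. Write $x$ as a convex combination of vertices, and let $\tilde y$ be the same combination of their support vectors. With $0/0=0$, we have $\tilde y_t\ge x_t/m_t$ and $\sum_t(\tilde y_t-x_t/m_t)\le1$.

Doing this independently for both processes shows that $(x,\tilde y)\in\operatorname{conv}(X^s)$. Replacing $y$ by $\max\{y,\tilde y\}$ then satisfies both the relaxation and $\operatorname{conv}(X^s)$. Since $y_t\ge x_t/m_t$, the setup variables of each process rise by at most 1 in total. $\square$

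## References

Arulselvan, A., Akartunalı, K., van den Heuvel, W., 2022. Economic lot-sizing problem with remanufacturing option: complexity and algorithms. Optim. Lett. 16, 421–432.

Braun, G., Fiorini, S., Pokutta, S., Steurer, D., 2015. Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40, 756–772.

Cunha, J., Melo, R., 2016. A computational comparison of formulations for the economic lot-sizing with remanufacturing. Comput. Ind. Eng. 92, 72–81.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, 2026. Preprint, arXiv:2612.35578.

Göös, M., Jain, R., Watson, T., 2018. Extension complexity of independent set polytopes. SIAM J. Comput. 47, 241–269.

Göös, M., Pitassi, T., 2018. Communication lower bounds via critical block sensitivity. SIAM J. Comput. 47, 1778–1806.

Langberg, M., Schulman, L.J., 2010. Universal ε-approximators for integrals. Proc. SODA, 598–607.

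Padberg, M.W., Van Roy, T.J., Wolsey, L.A., 1985. Valid linear inequalities for fixed charge problems. Oper. Res. 33, 842–861.

Pokutta, S., Van Vyve, M., 2013. A note on the extension complexity of the knapsack polytope. Oper. Res. Lett. 41, 347–350.

Razborov, A.A., 1992. On the distributional complexity of disjointness. Theor. Comput. Sci. 106, 385–390.

Retel Helmrich, M.J., Jans, R., van den Heuvel, W., Wagelmans, A.P.M., 2014. Economic lot-sizing with remanufacturing: complexity and efficient formulations. IIE Trans. 46, 67–86.

Rothvoss, T., 2017. The matching polytope has exponential extension complexity. J. ACM 64, Article 41.

Syed Ali, S.A., Doostmohammadi, M., Akartunalı, K., van der Meer, R., 2018. A theoretical and computational analysis of lot-sizing in remanufacturing with separate setups. Int. J. Prod. Econ. 203, 276–285.

Teunter, R.H., Bayındır, Z.P., van den Heuvel, W., 2006. Dynamic lot sizing with product returns and remanufacturing. Int. J. Prod. Res. 44, 4377–4400.

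Van Vyve, M., Wolsey, L.A., 2006. Approximate extended formulations. Math. Program. 105, 501–522.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43, 441–466.
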